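\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}

\title{Random Majority Opinion Diffusion:\\ How Many Stable Colorings Can a Graph Have?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let every node of a graph be blue or white, and let all nodes repeatedly adopt the color held by most of their neighbors. A tied node stays as it is in the Majority Model (MM) and tosses a fair coin in the Random Majority Model (RMM). A coloring is stable if a round is certain to leave it unchanged. On a cycle, MM has exponentially many stable colorings and RMM has only two. We ask how many stable colorings can survive the coin tosses when the graph may be chosen freely.

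We prove that the maximum number of stable colorings of a connected simple graph with $n$ nodes is $2^{n-\Theta(\sqrt n\log n)}$ in RMM, whereas it is $2^{n-\Theta(\log n)}$ in MM. For infinitely many $n$, the order for RMM is attained by a vertex-transitive graph which misses only a vanishing fraction of all possible edges.

More generally, if two nodes may be joined by up to $\ell$ parallel edges, for a fixed $\ell$, then the maximum in RMM is $2^{n-\Theta(n^{1/(\ell+1)}\log n)}$. The proof shows that a graph with too many stable colorings would have an adjacency matrix close to a low-rank matrix with a negative diagonal, and then rules this out by a polynomial argument.
\end{abstract}

\section{Introduction}

People tend to move towards the views which prevail among their contacts. Such conformity need not produce consensus, since a community can settle in a divided state where everybody agrees with a local majority. The number of these states tells us how many different outcomes a network can sustain. In the language of neural networks, it is the number of patterns which the network can store.

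Some divided states last only because undecided individuals happen not to move. Zehmakan~\cite{zehmakan} showed how much this can matter. A cycle with $n$ nodes has $\Theta(\Phi^n)$ stable colorings if tied nodes keep their color, where $\Phi$ is the golden ratio, but just two if they toss a coin. He proposed to relate the number of stable colorings to graph parameters such as conductance and vertex-transitivity. We look at the extremal side of his comparison, through the following questions.
\begin{enumerate}
\item How many stable colorings can an $n$-node graph have when ties are broken at random?
\item Does random tie-breaking impose a loss which no choice of graph can avoid?
\item How does the maximum change if tied nodes keep their color?
\end{enumerate}
In both models, we determine the logarithm of the largest possible fraction of stable colorings up to a constant factor.

\textbf{Roadmap.} The remainder of this section contains the definitions and tools, a summary of the results, and a discussion of earlier work. Section~\ref{sec:lower} gives the construction for question (1). Section~\ref{sec:upper} proves the matching upper bound, which also answers question (2). Section~\ref{sec:mm} treats question (3).

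\subsection{Preliminaries}

\textbf{Graph Definitions.} An \emph{$\ell$-multigraph} is an undirected graph without loops in which two nodes are joined by at most $\ell$ edges. Thus $\ell=1$ gives the simple graphs. The node set is $V$ and $n:=|V|$. The adjacency matrix $A$ has zero diagonal and entries in $\{0,\dots,\ell\}$, and $a_v$ is its row for node $v$. We write $A_{R,C}$ for the submatrix with rows $R$ and columns $C$, and $x_U$ for the restriction of a vector $x$ to $U$. The Euclidean norm is $\|\cdot\|$, the coordinate vectors are $e_u$, and $P_Y$ is the orthogonal projection onto a subspace $Y$.

\textbf{Models and Stable Colorings.} A \emph{coloring} is a vector $x\in\{\pm1\}^V$, where $+1$ is blue and $-1$ is white. The \emph{field} of $v$ is $h_v=h_v(x):=\langle a_v,x\rangle$. In one round, every node with a non-zero field takes the sign of its field. A node with zero field keeps its color in MM and picks an independent uniform color in RMM. Following~\cite{zehmakan}, a coloring is \emph{stable} if one round reproduces it with probability (w.p.) one. Hence
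\[
x \text{ is stable in MM}\iff x_vh_v\ge 0\ \ \forall v,
\qquad
x \text{ is stable in RMM}\iff x_vh_v> 0\ \ \forall v .
\]

\textbf{Conventions.} Unless stated otherwise, $\PP$ and $\EE$ refer to a uniformly random sign vector $x$. The integer $\ell\ge1$ is fixed, $n$ is sufficiently large, and hidden constants depend only on $\ell$.

\textbf{Local Events.} Consider $m$ events, each of which fails w.p.\ at least $\delta$. Suppose that each event depends on at most $a$ coordinates of $x$, and each coordinate is used by at most $b$ events. We can greedily pick at least $m/(ab)$ events with disjoint sets of coordinates, so
\begin{equation}\label{eq:local}
\PP[\text{all $m$ events hold}]\le e^{-\delta m/(ab)}.
\end{equation}

\textbf{Anti-concentration.} The Hanson--Wright inequality~\cite{hw}, applied to a projection, gives an absolute constant $c>0$ such that every subspace $Y$ of dimension $t$ satisfies
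\begin{equation}\label{eq:hw}
\PP\left[\|P_Yx\|^2\le t/4\right]\le 2e^{-ct}.
\end{equation}
We also need two sharper estimates. The first is a known form of Hal\'asz's inequality, cf.~\cite{halasz,fjz}. The second follows the method of Rudelson and Vershynin~\cite{rv}. Both are proven in the appendix.

\begin{lemma}\label{lem:halasz}
Let $D\ge2$ be even and let $Q$ be an integer matrix with $t$ rows. Suppose that $Q$ has $D$ pairwise disjoint sets of $t$ columns, each forming an invertible matrix. Then $\PP[Qx=y]\le D^{-t/2}$ for every $y$.
\end{lemma}

\begin{lemma}\label{lem:ball}
Let $Y\subseteq\RR^U$ have dimension $t\ge1$, let $c_u:=\|P_Ye_u\|^2$, and let $s\ge2$. If $\sum_{u:\,c_u>s^{-2}}c_u\le t/2$, then for every $y\in\RR^U$,
\[
\PP\left[\|P_Y(x-y)\|^2\le t/s^2\right]\le (2e/s)^{t/2}.
\]
\end{lemma}

\textbf{Selecting Rows.} The last tool is a standard maximum-volume argument, whose proof is in the appendix as well.

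\begin{lemma}\label{lem:select}
Let $(b_v)_{v\in X}$ be a finite family of vectors and $\theta>0$. There is a set $R\subseteq X$, indexing linearly independent vectors, with the following properties.
\begin{itemize}
\item[(i)] Every $b_v$ is within distance $\theta$ of $\operatorname{span}\{b_i:i\in R\}$.
\item[(ii)] For every non-empty $R'\subseteq R$, there is a subspace $Y$ of dimension $t\ge|R'|/2$ such that $\|P_Yz\|^2\le 2\theta^{-2}\sum_{v\in R'}\langle b_v,z\rangle^2$ for all $z$.
\end{itemize}
\end{lemma}

\subsection{Our Contribution}

\textbf{Contribution 1: The Maximum in RMM.} Our main result, Theorems~\ref{thm:lower} and~\ref{thm:upper} together, is that the maximum number of stable colorings in RMM over connected $n$-node $\ell$-multigraphs is
\[
2^{\,n-\Theta\left(n^{1/(\ell+1)}\log n\right)}
\]
for every fixed $\ell$. For simple graphs, this is $2^{n-\Theta(\sqrt n\log n)}$. So random tie-breaking does not lower the exponential growth rate below $2$, but it does cost a superpolynomial factor on every simple graph.

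\textbf{Contribution 2: The Maximum in MM.} Over connected simple graphs, the maximum in MM is $2^{n-\Theta(\log n)}$ (Theorem~\ref{thm:mm}). The maxima for the two tie-breaking rules therefore differ by a factor of $2^{\Theta(\sqrt n\log n)}$.

\textbf{Contribution 3: Conductance and Vertex-Transitivity.} Among vertex-transitive simple graphs with conductance at least $1/2-o(1)$, the number of stable colorings can be as small as $2$ and as large as $2^{n-O(\sqrt n\log n)}$, in both models (Corollary~\ref{cor}). At least for dense graphs, these two parameters do not govern the count.

\textbf{Contribution 4: Proof Techniques.} Our construction produces colorings with $Ax=x$, and a bound on eigenvalue multiplicities explains why this method loses about $\sqrt n$ dimensions in a simple graph. A general stable coloring, however, satisfies only a system of inequalities. Most of our work goes into extracting an approximate low-rank structure from these inequalities, while showing that every unit of rank costs $\Omega(\log n)$ bits.

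\subsection{Related Work}

\textbf{Number of Stable Colorings.} Fixed points of the majority rule were counted on cycles by Agur, Fraenkel, and Klein~\cite{afk} and on complete binary trees by Kr\'alovi\v{c}~\cite{kralovic}. Turau~\cite{turau} gave upper and lower bounds for all trees in MM. Benjamini, Zakharov, and Zhukovskii~\cite{bzz} point out that graphs with exponentially many stable partitions exist and ask about the stable partitions of random graphs. The comparison of MM and RMM which motivates us is from~\cite{zehmakan}. We are not aware of earlier work on the maximum over all simple graphs.

\textbf{Local Maxima of Quadratic Functions.} The stable colorings in RMM are the strict local maxima of $x^{\top}Ax$ on the cube. Spink~\cite{spink} proved Holzman's conjecture that a real quadratic function has at most $\binom{n}{\lfloor n/2\rfloor}$ strict local maxima; see also Shrivastava and Dasgupta~\cite{sd} for Hopfield networks. This bound, of order $2^n/\sqrt n$, is the best earlier upper bound we know for our problem. It is tight when negative coefficients are allowed. For simple graphs, Theorem~\ref{thm:upper} improves it by a factor of $2^{\Omega(\sqrt n\log n)}$.

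\textbf{Eigenvalue Multiplicities.} Bell and Rowlinson~\cite{br} proved that if a simple graph has an eigenvalue other than $0$ and $-1$ whose eigenspace has codimension $t>2$, then $n\le t(t+1)/2$. Our Lemma~\ref{lem:rank} is an approximate relative of this bound. Its proof applies a polynomial to the entries of a matrix and then bounds the rank through the trace, a well-known technique, cf.~Alon~\cite{alon}.

\section{Graphs with Many Stable Colorings}\label{sec:lower}

A node does not see its own color. Nevertheless, in a suitable graph a small number of balance conditions forces the field of every node to equal its color.

\begin{theorem}\label{thm:lower}
For fixed $\ell\ge1$ and all large $n$, there is a connected $n$-node $\ell$-multigraph with at least $2^{n-O(n^{1/(\ell+1)}\log n)}$ stable colorings in RMM.
\end{theorem}

\begin{proof}
Let $d:=\ell+1$ and let $q\ge4$ be even. The multigraph $G_q$ has node set $\{1,\dots,q\}^d$, and distinct nodes $u,v$ are joined by $\ell-|\{i:u_i=v_i\}|$ edges. This number lies in $\{0,\dots,\ell\}$. Any two nodes have a common neighbor, namely a node which differs from both in all coordinates, so $G_q$ is connected. For $u=v$, the expression for the multiplicity would give $-1$ instead of $0$. Therefore,
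\[
h_v=x_v+\ell\sum_{u}x_u-\sum_{i=1}^{d}\ \sum_{u:\,u_i=v_i}x_u .
\]
A \emph{slice} is a set of the form $\{u:u_i=j\}$. Call $x$ \emph{balanced} if it sums to zero on every slice. A balanced coloring has total sum zero and $h_v=x_v$ for all $v$, so it is stable in RMM.

To count balanced colorings, cut $\{1,\dots,q\}$ into two halves. This splits the nodes into $2^d$ translates of $\{1,\dots,q/2\}^d$, which we call boxes and index by $\sigma\in\{0,1\}^d$. The \emph{profile} of a coloring of a box is the list of its $dq/2$ slice sums. There are $2^{O(q\log q)}$ profiles, so some profile $\pi$ belongs to at least $2^{(q/2)^d-O(q\log q)}$ colorings, and so does $-\pi$. Color each box $\sigma$ arbitrarily with profile $(-1)^{\sigma_1+\dots+\sigma_d}\pi$. Since $d\ge2$, every slice meets equally many boxes of each sign, and the result is balanced. Hence $G_q$ has at least $2^{q^d-O(q\log q)}$ balanced colorings.

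For general $n$, repeatedly subtract the largest possible $q^d$ with even $q\ge4$. This gives $n=q_1^d+\dots+q_j^d+n'$ with $n'<4^d$. Each step removes at least a $(2/3)^d$ fraction of what is left, so $\sum_iq_i=O(n^{1/d})$. Take $G_{q_1},\dots,G_{q_j}$ and put one edge between every two nodes from different parts. If all parts are balanced, the new edges change no field. Finally, attach $n'$ leaves to one node and give them its color. All resulting colorings are stable, and there are at least $2^{n-O(n^{1/d}\log n)}$ of them.
\end{proof}

The conductance of a regular graph is the minimum, over non-empty sets $S$ of at most $n/2$ nodes, of the number of edges leaving $S$ divided by the sum of the degrees in $S$.

\begin{corollary}\label{cor}
Let $n=q^2$ with even $q\ge4$. There are two vertex-transitive simple $n$-node graphs with conductance at least $1/2-o(1)$ such that, in both MM and RMM, the first has exactly two stable colorings and the second has at least $2^{n-O(\sqrt n\log n)}$.
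\end{corollary}

\begin{proof}
The first graph is $K_n$. If both colors occur, a node in a smallest color class has $x_vh_v<0$, so only the two monochromatic colorings are stable. The second is $G_q$ for $\ell=1$. Permuting the values in each coordinate shows that it is vertex-transitive. Every node has $2q-2$ non-neighbors, so at least $|S|(n/2-2q)$ edges leave any set $S$ with $|S|\le n/2$.
\end{proof}

\section{The Upper Bound for Random Tie-Breaking}\label{sec:upper}

The following bound needs neither connectivity nor symmetry of $A$, so it holds for directed graphs too.

\begin{theorem}\label{thm:upper}
Fix $\ell\ge1$. If $A$ is an $n\times n$ matrix with zero diagonal and entries in $\{0,\dots,\ell\}$, then at most $2^{n-\Omega(n^{1/(\ell+1)}\log n)}$ vectors $x\in\{\pm1\}^n$ satisfy $x_v(Ax)_v>0$ for all $v$.
\end{theorem}

Throughout this section, $\cS$ is the set of these vectors, which we may assume to be non-empty, and $\PP[\cS]=e^{-k}$. Flipping one coordinate of a member of $\cS$ takes it out of $\cS$, so $k\ge\ln2$. We may also assume that $k\le\sqrt n\ln n$, since otherwise there is nothing to prove.

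The plan is to write a principal submatrix of $A$ of linear size as $M+N$, where $M$ has rank $O(k/\log n)$ and the diagonal of $N$ is positive and large compared with the rest of $N$. We first show that this is enough.

\subsection{Rank and Typical Fields}

Define $\psi(y):=y^2+y^{2\ell+2}$.

\begin{lemma}\label{lem:rank}
Let $X'\subseteq V$ and $A_{X',X'}=M+N$, where $M$ has rank at most $r$. Suppose that for every $v\in X'$,
\begin{equation}\label{eq:dominant}
N_{vv}>0\qquad\text{and}\qquad\sum_{u\in X'}\psi(N_{vu})\le C\psi(N_{vv}).
\end{equation}
Then $|X'|\le C(\ell+1)^{2\ell}(r+1)^{\ell+1}$.
\end{lemma}

\begin{proof}
Let $H_{vu}:=\prod_{j=0}^{\ell}(j-M_{vu})$. The matrix $H$ is the entrywise product of $\ell+1$ matrices of rank at most $r+1$, so its rank is at most $(r+1)^{\ell+1}$. The factor with $j=A_{vu}$ equals $N_{vu}$. Thus $|H_{vu}|\le|N_{vu}|(\ell+|N_{vu}|)^{\ell}$, which gives $H_{vu}^2\le(\ell+1)^{2\ell}\psi(N_{vu})$. On the diagonal, $M_{vv}=-N_{vv}<0$. Thus $H_{vv}\ge N_{vv}(1+N_{vv})^{\ell}$, which gives $H_{vv}^2\ge\psi(N_{vv})$.

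Divide each row of $H$ by its diagonal entry. The new matrix has trace $|X'|$, and the sum of its squared entries is at most $C(\ell+1)^{2\ell}|X'|$. The squared trace of a real matrix is at most its rank times the sum of its squared entries, and the claim follows.
\end{proof}

Let $\mu$ be the uniform distribution on $\cS$ and set
\[
\eta:=1/\ln n,\qquad T:=n^{0.04}.
\]
The \emph{typical field} $\lambda_v$ of node $v$ is the least integer with $\mu[|h_v|>\lambda_v]\le\eta$. On $\cS$, the fields are non-zero integers. Hence $\lambda_v\ge1$ and
\begin{equation}\label{eq:quantile}
\mu[|h_v|\ge\lambda_v]>\eta .
\end{equation}

\begin{lemma}\label{lem:pin}
There is a sequence $\varepsilon_n\to0$ such that every $R\subseteq V$ has a subset $R'$ with $|R'|\ge|R|/2$ and
\[
\PP\left[|h_v|\le\lambda_v\text{ for all }v\in R'\right]\ge e^{-2k-\varepsilon_n|R|}.
\]
\end{lemma}

\begin{proof}
By Markov's inequality, for at least half of the members of $\cS$ the set $\{v\in R:|h_v|>\lambda_v\}$ has size at most $2\eta|R|$. There are at most $e^{\varepsilon_n|R|}$ such subsets of $R$, where $\varepsilon_n$ is the entropy (in nats) of a coin with bias $2\eta$. Let $R'$ be the complement in $R$ of the most frequent one, and use $e^{-k}/2\ge e^{-2k}$.
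\end{proof}

We now distinguish whether most typical fields are below or above $T$.

\subsection{Small Fields}

A small integer field has few possible values. This lets us work with exact linear dependencies.

\begin{lemma}\label{lem:small}
Suppose that $X:=\{v:\lambda_v\le T\}$ has at least $n/2$ nodes. Then the assumptions of Lemma~\ref{lem:rank} hold for some $X'$ with $|X'|\ge n/3$, $r=O(k/\log n)$, and $C=O(1)$.
\end{lemma}

\begin{proof}
Let $D:=2\lceil T^4\rceil$. Choose an inclusion-maximal $R\subseteq X$ for which there are pairwise disjoint sets $C_1,\dots,C_D\subseteq V$ such that every $A_{R,C_j}$ is square and invertible. (The empty set qualifies.) Let $Z_0:=C_1\cup\dots\cup C_D$.

\textbf{Claim 1.} \textit{We have $|R|=O(k/\log n)$, and hence $|Z_0|=O(n^{0.66})$.} Take $R'$ from Lemma~\ref{lem:pin}. Every $A_{R',C_j}$ has full row rank, so Lemma~\ref{lem:halasz} applies to $A_{R',V}$. Summing over the possible values of the fields gives
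\[
e^{-2k-\varepsilon_n|R|}\le\left(\frac{2T+1}{\sqrt D}\right)^{|R'|}\le\left(\frac3T\right)^{|R|/2},
\]
which proves the claim.

\textbf{Claim 2.} \textit{For every $v\in X$, we can write $a_v=M_v+N_v$, where $M_v\in\operatorname{span}\{a_i:i\in R\}$ and $N_v$ has fewer than $D$ non-zero entries outside $Z_0$.} This is trivial for $v\in R$, so let $v\notin R$. For each $j$, let $m_j$ be the vector in the span which agrees with $a_v$ on $C_j$. Suppose that every $a_v-m_j$ has at least $D$ non-zero entries outside $Z_0$. Then there are distinct $u_1,\dots,u_D\notin Z_0$ with $(a_v-m_j)_{u_j}\ne0$. By row reduction, every $A_{R\cup\{v\},C_j\cup\{u_j\}}$ is invertible, which contradicts the maximality of $R$. So some $m_j$ can serve as $M_v$.

Let $Z$ consist of $Z_0$ and all columns $u\notin Z_0$ such that $N_{vu}\neq0$ for more than $10D$ nodes $v\in X$. There are at most $n/10$ columns of the second kind. For $U:=V\setminus Z$, we thus have $|X\cap U|\ge0.4n-o(n)$. For $v\in X\cap U$, let $\sigma_v:=(\sum_{u\in U\setminus\{v\}}N_{vu}^2)^{1/2}$, and call $v$ \emph{bad} if $N_{vv}\le\sigma_v/2$.

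\textbf{Claim 3.} \textit{There are $o(n)$ bad nodes.} Group the members of $\cS$ according to $x_Z$ and $(h_i)_{i\in R}$. By Claim 1, some group has at least $2^{|U|}e^{-k}(2\ell n+1)^{-|R|}=2^{|U|}e^{-O(k)}$ members. Within this group, each $\langle M_v,x\rangle$ is constant, so $h_v=\beta_v+\sum_{u\in U}N_{vu}x_u$ for constants $\beta_v$. Consequently, for uniform $x\in\{\pm1\}^U$, the events
\[
\mathcal{E}_v:\quad N_{vv}+\Xi_v>0,\qquad\text{where }\ \Xi_v:=\beta_vx_v+\sum_{u\in U\setminus\{v\}}N_{vu}x_ux_v,
\]
hold simultaneously for all $v\in X\cap U$ w.p.\ at least $e^{-O(k)}$.

For fixed $v$, the signs $x_v$ and $x_ux_v$ ($u\ne v$) are independent and uniform. Thus $\Xi_v$ is symmetric, $\EE[\Xi_v^2]\ge\sigma_v^2$, and $\EE[\Xi_v^4]\le3\EE[\Xi_v^2]^2$. The Paley--Zygmund inequality yields $\PP[\Xi_v\le-\sigma_v/2]\ge3/32$, which is also true if $\Xi_v\equiv0$. So $\mathcal{E}_v$ fails w.p.\ at least $3/32$ for every bad $v$. Each event depends on at most $D$ coordinates, and each coordinate is used by at most $10D+1$ events. By~\eqref{eq:local}, the number of bad nodes is $O(kD^2)=O(n^{0.82}\log n)$.

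Let $X'$ be the set of nodes of $X\cap U$ which are not bad. For $v\in X'$, we have $N_{vv}>\sigma_v/2\ge0$ and
\[
\sum_{u\in U\setminus\{v\}}\psi(N_{vu})\le\psi(\sigma_v)\le4^{\ell+1}\psi(N_{vv}).
\]
Restricting the rows $M_v$ and $N_v$, for $v\in X'$, to the columns $X'$ gives the required decomposition, with $r=|R|$.
\end{proof}

\subsection{Large Fields}

When the fields are large, we use approximate dependencies, with errors measured in units of $\lambda_v$.

\begin{lemma}\label{lem:large}
Suppose that $X:=\{v:\lambda_v>T\}$ has at least $n/2$ nodes. Then the assumptions of Lemma~\ref{lem:rank} hold for some $X'$ with $|X'|\ge n/3$, $r=O(k/\log n)$, and $C=O(1)$.
\end{lemma}

\begin{proof}
For $v\in X$, let $b_v:=a_v/\lambda_v$. We approximate these vectors twice: first with constant error in dimension $O(k)$, and then with error $T$ in dimension $O(k/\log n)$. Let $R_0$ be the set given by Lemma~\ref{lem:select} for $(b_v)_{v\in X}$ and $\theta=4$.

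\textbf{Claim 1.} \textit{We have $|R_0|=O(k)$.} Assume that $R_0\neq\emptyset$. Take $R'\subseteq R_0$ from Lemma~\ref{lem:pin}, and take $Y$ and $t\ge|R'|/2\ge|R_0|/4$ from Lemma~\ref{lem:select}(ii). If $|\langle b_v,x\rangle|\le1$ for all $v\in R'$, then $\|P_Yx\|^2\le|R'|/8\le t/4$. By~\eqref{eq:hw}, we get $e^{-2k-\varepsilon_n|R_0|}\le2e^{-c|R_0|/4}$, as needed.

For $U\subseteq V$, let $W_U\subseteq\RR^U$ be the row space of $A_{R_0,U}$.

\textbf{Claim 2.} \textit{There is a set $U$ with $|V\setminus U|\le n^{0.66+o(1)}$ such that $\|P_{W_U}e_u\|\le T^{-2}$ for all $u\in U$.} Start from $U=V$, and delete violating nodes one at a time. Let $\Gamma(U)$ be the Gram determinant of a basis of the lattice $W_U\cap\mathbb{Z}^U$, with $\Gamma(U)=1$ if $W_U=\{0\}$. It is a positive integer, and it is the least Gram determinant of any basis of $W_U$ made of integer vectors. By Hadamard's inequality, $\Gamma(V)\le(\ell^2n)^{|R_0|}$.

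Suppose that we delete $u$, and let $\tau:=\|P_{W_U}e_u\|^2>T^{-4}$. Let the rows of $Q$ form a lattice basis, and let $z$ be column $u$ of $Q$. Then $\tau=z^{\top}(QQ^{\top})^{-1}z$, so
\[
\det(QQ^{\top}-zz^{\top})=(1-\tau)\Gamma(U).
\]
If $\tau<1$, the dimension is therefore unchanged and $\Gamma$ is multiplied by at most $1-T^{-4}$. If $\tau=1$, then $e_u$ is a primitive vector of the lattice. It extends to a lattice basis whose other vectors vanish at $u$, so the dimension drops by one and $\Gamma$ does not increase. The number of deletions is thus at most $|R_0|+T^4|R_0|\ln(\ell^2n)\le n^{0.66+o(1)}$.

Fix this set $U$, and let $Z:=V\setminus U$ and $W:=W_U$. A bar denotes restriction to $U$. By the choice of $R_0$ and by Claim 2,
\begin{equation}\label{eq:W}
\|P_{W^\perp}\bar b_v\|\le4\quad(v\in X),\qquad\qquad|y_u|\le T^{-2}\|y\|\quad(y\in W,\ u\in U).
\end{equation}
Let $R_1$ be the set given by Lemma~\ref{lem:select} for $(\bar b_v)_{v\in X}$ and $\theta=T$.

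\textbf{Claim 3.} \textit{We have $|R_1|=O(k/\log n)$.} Assume that $R_1\ne\emptyset$. Take $R'\subseteq R_1$ from Lemma~\ref{lem:pin}, and take $Y\subseteq\RR^U$ and $t\ge|R'|/2$ from Lemma~\ref{lem:select}(ii). We check the assumption of Lemma~\ref{lem:ball} for $s:=T/4$. Let $c_u:=\|P_Ye_u\|^2$ and $\delta_u:=\|P_YP_{W^\perp}e_u\|$. Claim 2 gives $\sqrt{c_u}\le T^{-2}+\delta_u$, so $c_u>s^{-2}$ implies $c_u\le4\delta_u^2$. By Lemma~\ref{lem:select}(ii) and~\eqref{eq:W},
\[
\sum_{u:\,c_u>s^{-2}}c_u\le4\sum_{u\in U}\delta_u^2\le\frac{8}{T^2}\sum_{v\in R'}\|P_{W^\perp}\bar b_v\|^2\le\frac{256\,t}{T^2}\le\frac t2 .
\]
Now fix $x_Z$. If two completions $x_U$ and $y$ both give $|h_v|\le\lambda_v$ for all $v\in R'$, then $|\langle\bar b_v,x_U-y\rangle|\le2$ for these $v$. Hence $\|P_Y(x_U-y)\|^2\le8|R'|/T^2\le t/s^2$. We apply Lemma~\ref{lem:ball} with one such $y$, if there is any, and average over $x_Z$. This gives
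\[
e^{-2k-\varepsilon_n|R_1|}\le(8e/T)^{t/2}\le(8e/T)^{|R_1|/8},
\]
which proves the claim.

We can now define the decomposition. For $v\in X$, let $m_v$ be the point of $\operatorname{span}\{\bar b_i:i\in R_1\}$ closest to $\bar a_v$, and set
\[
M_v:=P_Wm_v,\qquad N_v:=\bar a_v-M_v=P_{W^\perp}\bar a_v+P_W(\bar a_v-m_v).
\]
The vectors $M_v$ lie in $W$ and span a space of dimension at most $|R_1|$. The first summand of $N_v$ has norm at most $4\lambda_v$. The second has norm at most $T\lambda_v$, so by~\eqref{eq:W} its entries are at most $\lambda_v/T$ in absolute value. The sum of their $(2\ell+2)$-th powers is therefore at most $(\lambda_v/T)^{2\ell}(T\lambda_v)^2\le\lambda_v^{2\ell+2}$. Using $T<\lambda_v$, we obtain
\begin{equation}\label{eq:N}
\|N_v\|\le2T\lambda_v,\qquad\sum_{u\in U}\psi(N_{vu})\le4T^2\lambda_v^2+(5\lambda_v)^{2\ell+2}=O(\lambda_v^{2\ell+2}).
\end{equation}

\textbf{Claim 4.} \textit{The set $B:=\{v\in X\cap U:N_{vv}<\lambda_v/3\}$ has size $o(n)$.} The idea is that the colors of a random sample of $B$ can be guessed, with an advantage, from the other colors and a short label. As $\cS$ is large, this is possible only if $B$ is small.

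The \emph{label} of $x$ is $\xi(x):=(x_Z,(h_i)_{i\in R_0})$. The number of labels is $\Lambda\le2^{|Z|}(2\ell n+1)^{|R_0|}\le\exp(n^{0.66+o(1)})$. The label determines $\langle y,x_U\rangle$ for every $y\in W$, and in particular for $y=M_v$. So for every $v\in B$, there is a function $\beta_v$ such that
\[
g_v:=h_v-N_{vv}x_v=\beta_v(\xi(x))+\sum_{u\in U\setminus\{v\}}N_{vu}x_u .
\]
Let $\phi$ be the odd function which is $0$ on $[0,1/3]$, is $1$ on $[2/3,\infty)$, and is linear in between. It is $3$-Lipschitz. For $x\in\cS$ and $v\in B$, we have $x_vg_v=|h_v|-N_{vv}>|h_v|-\lambda_v/3$. Hence $x_v\phi(g_v/\lambda_v)=\phi(x_vg_v/\lambda_v)$ is non-negative, and it equals $1$ when $|h_v|\ge\lambda_v$. By~\eqref{eq:quantile}, its expectation under $\mu$ is at least $\eta$.

Let $J$ contain each node of $U$ independently w.p.\ $\rho:=T^{-3}$, independently of $x$. Define
\[
\tilde g_v:=\beta_v(\xi(x))+\frac1{1-\rho}\sum_{u\in U\setminus(J\cup\{v\})}N_{vu}x_u,
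\qquad
F:=\sum_{v\in B\cap J}x_v\,\phi(\tilde g_v/\lambda_v).
\]
For fixed $x$, the variable $\tilde g_v$ is independent of the event $v\in J$. It has mean $g_v$ and, by~\eqref{eq:N}, variance at most $2\rho\|N_v\|^2\le8\lambda_v^2/T$. Replacing $g_v$ by $\tilde g_v$ thus changes $\phi(g_v/\lambda_v)$ by at most $3\sqrt{8/T}\le\eta/2$ in expected absolute value. It follows that
\begin{equation}\label{eq:F}
\EE_J\EE_\mu[F]\ge\rho\eta|B|/2 .
\end{equation}

For an upper bound, fix $J$. For a label $\zeta$, define $F_\zeta$ like $F$, but with the constant $\beta_v(\zeta)$ in place of $\beta_v(\xi(x))$. Under the uniform distribution, and given $x_{U\setminus J}$, the variable $F_\zeta$ is a sum of at most $n$ independent signs with fixed coefficients in $[-1,1]$. Hoeffding's inequality gives $\PP[F_\zeta>n^{0.84}]\le\exp(-n^{0.68}/2)$. Since $F(x)=F_{\xi(x)}(x)$,
\[
\mu[F>n^{0.84}]\le e^{k}\Lambda\exp(-n^{0.68}/2)\le1/n .
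\]
As $F\le n$, we get $\EE_\mu[F]\le n^{0.84}+1$ for every $J$. Together with~\eqref{eq:F}, this gives $|B|=O(n^{0.96}\log n)$ and proves the claim.

Finally, let $X':=(X\cap U)\setminus B$, which has at least $n/2-o(n)$ nodes. For $v\in X'$, we have $N_{vv}\ge\lambda_v/3$, so~\eqref{eq:N} implies~\eqref{eq:dominant} with $C=O(1)$. Restricting $M_v$ and $N_v$ to $X'$ gives the required decomposition, with $r=|R_1|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
One of Lemmas~\ref{lem:small} and~\ref{lem:large} applies. Lemma~\ref{lem:rank} then gives $n=O((1+k/\log n)^{\ell+1})$, that is, $k=\Omega(n^{1/(\ell+1)}\log n)$.
\end{proof}

\section{Stable Colorings When Tied Nodes Stay}\label{sec:mm}

In MM, a node is allowed to have zero field, and then a polynomial fraction of all colorings can be stable. A polynomial loss is still unavoidable.

\begin{theorem}\label{thm:mm}
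The maximum number of stable colorings in MM over connected simple $n$-node graphs is at least $\Omega(2^nn^{-1/2})$ and at most $2^nn^{-1/22+o(1)}$. In particular, it is $2^{n-\Theta(\log n)}$.
\end{theorem}

\begin{proof}
For even $n$, take $K_{2,n-2}$ and color exactly half of each side blue. All fields are zero, which gives $2\binom{n-2}{(n-2)/2}=\Omega(2^n/\sqrt n)$ stable colorings. For odd $n$, attach a leaf to $K_{2,n-3}$ and color it like its neighbor.

For the upper bound, let $\cS$ now be the set of stable colorings in MM and let $p:=\PP[\cS]$. We may assume that $p\ge1/n$. A sum of $d$ independent signs has a fixed parity and takes each value w.p.\ at most $d^{-1/2}$. So it lies in a given interval of length $2y$ w.p.\ at most $(y+1)/\sqrt d$.

Let $H$ be the set of nodes of degree at least $d_0:=16/p^2$. We first show that $|H|=O(p^{-3}\log n)$. For $d\ge d_0$, let $L$ be the set of nodes with degree in $[d,2d)$, and let $y:=p\sqrt d/4\ge1$. For $v\in L$, we have $\PP[|h_v|\le y]\le p/2$, and hence $\EE[|h_v|\mathbf{1}_{\cS}]\ge p^2\sqrt d/8$. The variable $Q:=\sum_{v\in L}x_vh_v$ equals $\sum_{v\in L}|h_v|$ on $\cS$. Summing over the edges $f$ gives $\EE[Q^2]=\sum_{f}|f\cap L|^2\le4d|L|$. By the Cauchy--Schwarz inequality,
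\[
|L|\,p^2\sqrt d/8\le\EE[Q\mathbf{1}_{\cS}]\le\sqrt{4pd|L|},
\]
so $|L|\le256/p^3$. There are $O(\log n)$ degree ranges, which gives the bound on $|H|$.

Fix $x_H$ such that the conditional probability of $\cS$ is at least $p$. Call $v\notin H$ \emph{idle} if all its neighbors are in $H$ and $h_v=0$. Any other node outside $H$ has $h_v\ne0$ w.p.\ at least $1/2$, so it has $x_vh_v<0$ w.p.\ at least $1/4$. By~\eqref{eq:local} with $a=b=d_0+1$, there are $O(p^{-4}\log n)$ such nodes. Thus the set $B$ of all nodes which are not idle, including $H$, has size $O(p^{-4}\log n)$. If $|B|>n/2$, then $p\le n^{-1/4+o(1)}$ and we are done.

Otherwise, since there are no isolated nodes, some $u\in H$ has at least $n/(2|B|)$ idle neighbors. The idle nodes are pairwise non-adjacent and have zero field, so the edges incident to them contribute zero in total to $x^{\top}Ax$. For every stable $x$ extending $x_H$, this gives $|h_u|\le\sum_v|h_v|=x^{\top}Ax\le|B|^2$. Exposing the idle neighbors of $u$ last, we conclude that
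\[
p\le(|B|^2+1)\sqrt{2|B|/n}\le p^{-10}\,n^{-1/2+o(1)},
\]
which is the claimed bound.
\end{proof}

\section{Conclusion}

We determined, up to constant factors, how many of the $n$ bits of a coloring are lost by requiring stability on the best connected simple graph. The loss is $\Theta(\log n)$ if tied nodes stay and $\Theta(\sqrt n\log n)$ if they toss a coin. With edge multiplicities up to a fixed $\ell$, the second quantity becomes $\Theta(n^{1/(\ell+1)}\log n)$.

The large loss in RMM is specific to colorings which stay fixed. On $K_n$ with even $n$, every coloring with $n/2$ blue nodes satisfies $Ax=-x$, so RMM has $\Omega(2^n/\sqrt n)$ absorbing components of size two. This example and the one for MM use the eigenvalues $-1$ and $0$, which are the two exceptions in the theorem of Bell and Rowlinson.

Our bounds are asymptotic, and we did not optimize the constants. What is the leading constant of the $\sqrt n\log n$ term? Is $\Theta(2^n/\sqrt n)$ the exact order in MM? Since our extremal graphs for RMM are dense, it would also be interesting to find the maximum under a bound on the degree.

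\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:halasz}}

Let $q_u$ be the columns of $Q$ and let $C_1,\dots,C_D$ be the given sets. By Fourier inversion and H\"older's inequality,
\[
\PP[Qx=y]\le\int_{[0,1]^t}\prod_u|\cos2\pi\langle z,q_u\rangle|\,dz\le\prod_{j=1}^{D}\left(\int_{[0,1]^t}\prod_{u\in C_j}\cos^D\!\big(2\pi\langle z,q_u\rangle\big)\,dz\right)^{1/D}.
\]
An integer matrix with non-zero determinant preserves the uniform measure on $\RR^t/\mathbb{Z}^t$. So each integral on the right equals
\[
\left(\int_0^1\cos^D(2\pi z)\,dz\right)^t=\left(\binom{D}{D/2}2^{-D}\right)^t\le D^{-t/2}.
\]

\subsection{Proof of Lemma~\ref{lem:ball}}

Let $g$ be a standard Gaussian vector in $Y$. By Markov's inequality and the formula for the characteristic function of $g$, the probability in question is at most
\[
e^{t/2}\,\EE_x\left[e^{-s^2\|P_Y(x-y)\|^2/2}\right]=e^{t/2}\,\EE_g\EE_x\left[e^{is\langle g,x-y\rangle}\right]\le e^{t/2}\,\EE_g\Big[\prod_u|\cos(sg_u)|\Big].
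\]
Coordinates with $c_u=0$ can be ignored. For the others, let $\omega_u:=P_Ye_u/\sqrt{c_u}$. These are unit vectors, $g_u=\sqrt{c_u}\langle g,\omega_u\rangle$, and $\sum_uc_u\omega_u\omega_u^{\top}$ is the identity on $Y$. In particular, $\sum_uc_u=t$. For such vectors, the geometric Brascamp--Lieb inequality~\cite{ball} states that
\[
\int_Y\prod_uf_u(\langle z,\omega_u\rangle)^{c_u}\,dz\le\prod_u\left(\int_{\RR}f_u\right)^{c_u}
\]
for all non-negative integrable functions $f_u$. Take $f_u(z)$ to be $|\cos(s\sqrt{c_u}z)|^{1/c_u}$ times the standard Gaussian density. For a standard Gaussian variable $\gamma$, this yields
\[
\EE_g\Big[\prod_u|\cos(sg_u)|\Big]\le\prod_u\alpha_u^{c_u},\qquad\alpha_u:=\EE_\gamma\left[|\cos(s\sqrt{c_u}\gamma)|^{1/c_u}\right]\le1 .
\]
Suppose that $c_u\le s^{-2}$, and let $L:=\pi/(s\sqrt{c_u})\ge\pi$. Since $\cos z\le e^{-z^2/2}$ for $|z|\le\pi/2$,
\[
\alpha_u\le\sum_{j\in\mathbb{Z}}\EE_\gamma\left[e^{-s^2(\gamma-jL)^2/2}\right]
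=\frac1{\sqrt{1+s^2}}\sum_{j\in\mathbb{Z}}e^{-\frac{s^2j^2L^2}{2(1+s^2)}}
\le\frac1s\sum_{j\in\mathbb{Z}}e^{-\pi^2j^2/4}\le\frac2s .
\]
The weights $c_u$ of these coordinates sum to at least $t/2$. Hence $\prod_u\alpha_u^{c_u}\le(2/s)^{t/2}$, and the lemma follows.

\subsection{Proof of Lemma~\ref{lem:select}}

Let $\operatorname{vol}(R)$ be the $|R|$-dimensional volume of the parallelepiped spanned by $(b_v)_{v\in R}$, with $\operatorname{vol}(\emptyset)=1$. Choose $R$ to maximize $\operatorname{vol}(R)/\theta^{|R|}$. The maximum is at least $1$, so the chosen vectors are linearly independent. Adding a vector multiplies the volume by its distance from the current span, which proves (i).

Comparing $R$ with $R\setminus\{v\}$ shows that each $b_v$ with $v\in R$ is at distance at least $\theta$ from the span of the other chosen vectors. This remains true within any $R'\subseteq R$. Let $Q$ have the rows $(b_v)_{v\in R'}$ and the singular values $s_1,\dots,s_{|R'|}$. The diagonal entries of $(QQ^{\top})^{-1}$ are the inverse squares of the distances from each row to the span of the others. Therefore $\sum_is_i^{-2}\le|R'|/\theta^2$, and at least half of the singular values satisfy $s_i^2\ge\theta^2/2$. Let $Y$ be the span of the corresponding right singular vectors. Then $\|Qz\|^2\ge(\theta^2/2)\|P_Yz\|^2$ for all $z$, which is (ii).

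\end{document}
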